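# Stability of VIF Regression: A Short Proof by Comparing Two Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the stability theorem of Lin, Foster, and Ungar (2011), which states that VIF regression with a subsample of size $m$ selects each important variable with probability $1-O(1/m)$. The original proof uses a higher-order expansion for the distribution of a correlation coefficient. We replace the expansion by the minimizing property of least squares and a chi-square tail bound, which we prove. The resulting error bound is exponentially small in $m$ and does not depend on the collinearity of the predictors. It remains valid when one subsample is reused throughout the search.

KEY WORDS: Variable selection; streamwise regression; variance inflation factor; subsampling.

## 1 INTRODUCTION

In a large regression problem, much of the cost of forward selection lies in adjusting each candidate for the variables already chosen. The *VIF regression* algorithm of Lin, Foster, and Ungar (2011), hereafter LFU, makes this adjustment on only $m$ of the $n$ observations, and it visits each candidate once. Their main theorem says that these economies are unlikely to lose a variable that is important in every model.

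The setting is the normal linear model

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon, \tag{1}$$

where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is $n\times p$ and $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I_n)$ is independent of $\mathbf X$. Our aim is to prove all three parts of their theorem by elementary inequalities.

### 1.1 Related Work

Streamwise regression is due to Zhou et al. (2006), and its test levels come from the $\alpha$-investing rules of Foster and Stine (2008). LFU added the subsampled correction. To analyze it, they condition on the data and the current model, treat the correction as the correlation coefficient of $m$ bivariate normal observations, and bound the terms of an expansion of Konishi (1978). We know of no other proof of their theorem. Dupuis and Victoria-Feser (2013) developed a robust version of the algorithm. Johnson, Stine, and Foster (2015) proved a different guarantee, a lower bound on $R^2$, for a related method that makes several passes.

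Our tools are familiar from other problems. Evaluating a reduced least squares problem at the full-data solution is a standard step in sketching (Sarlós 2006). Proposition 2 is a form of the estimate behind the lemma of Johnson and Lindenstrauss (1984); see also Dasgupta and Gupta (2003). Its proof, including the passage from the Gaussian to the sphere, is standard. Dobriban and Liu (2019) showed that sampling rows of rotationally invariant data performs like a random projection. Handling a selected model by controlling all models at once is the principle of Berk et al. (2013). Our contribution is to see that the stability theorem follows from these tools.

### 1.2 Our Approach

The proof has two components:

- The comparison step. A variable can be lost only if the correction factor is overestimated. Least squares bounds the overestimate by the subsample lengths of two vectors, the candidate and its full-data residual.
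- The sampling step. For Gaussian data, each of these vectors has a uniformly distributed direction, so its subsample length is concentrated.

We treat the two lengths separately, so the correlation between the vectors never enters a probability calculation.

Sections 2 and 3 carry out these steps, and Section 4 states and proves the theorem. Section 5, which the proof does not use, gives bounds free of $p$ under the conditioning adopted by LFU. Section 6 concludes.

## 2 THE CORRECTED $t$-RATIO

### 2.1 The Evaluation Procedure

We center $\mathbf y$ and the predictors, so that they lie in the $(n-1)$-dimensional space $H=\mathbf 1_n^\perp$. Let $\mathcal M$ be the current set of predictors and $\mathbf x\notin\mathcal M$ a candidate. Let $\mathbf r$ and $\mathbf z=\mathbf z_{\mathcal M}$ be the residuals of $\mathbf y$ and $\mathbf x$ on $\mathcal M$, and put

$$\hat\sigma^2=\frac{\|\mathbf r\|^2}{n-|\mathcal M|-1},\qquad \hat\gamma=\frac{\langle\mathbf r,\mathbf x\rangle}{\|\mathbf x\|},\qquad \rho=\frac{\|\mathbf z\|}{\|\mathbf x\|}.$$

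Adding $\mathbf x$ lowers $SSE_{\mathcal M}=\|\mathbf r\|^2$ by $\langle\mathbf r,\mathbf z\rangle^2/\|\mathbf z\|^2$, and $\langle\mathbf r,\mathbf z\rangle=\langle\mathbf r,\mathbf x\rangle$. Hence the exact $t$-ratio satisfies

$$t^2=t^2_{\mathcal M}(\mathbf x):=\frac{SSE_{\mathcal M}-SSE_{\mathcal M\cup\mathbf x}}{SSE_{\mathcal M}/(n-|\mathcal M|-1)}=\frac{\hat\gamma^2}{\hat\sigma^2\rho^2}. \tag{2}$$

We need (2) only when $t^2$ is defined and positive, in which case $\mathbf r$, $\mathbf z$ and $\hat\gamma$ are nonzero.

VIF regression regresses $\mathbf x$ on $\mathcal M$ using only a set $\mathcal I$ of $m\ge2$ rows. Let $RSS_{\mathcal I}$ be the residual sum of squares of this fit. Write $T\mathbf v$ for the restriction of $\mathbf v$ to $\mathcal I$, with its subsample mean subtracted if $R^2_{\mathcal I}$ is computed in centered form. Our argument covers both conventions. The algorithm uses

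$$\hat\rho^2=1-R_{\mathcal I}^2=\frac{RSS_{\mathcal I}}{\|T\mathbf x\|^2},\qquad \hat t^2=\frac{\hat\gamma^2}{\hat\sigma^2\hat\rho^2}, \tag{3}$$

with $\hat t^2=\infty$ if $\hat\rho=0$.

### 2.2 A One-Sided Comparison

Let $\ell(\mathbf v)=\|T\mathbf v\|^2/\|\mathbf v\|^2$ be the share of the sum of squares of $\mathbf v$ that the subsample retains.

**Proposition 1.** *Let $c>0$ and $0<\delta<1/2$. If*

$$\ell(\mathbf z)\le(1+\delta)c\qquad\text{and}\qquad \ell(\mathbf x)\ge(1-\delta)c, \tag{4}$$

*then $\hat t^2\ge(1-2\delta)t^2$.*

*Proof.* Using the full-data coefficients of $\mathbf x$ on the subsample leaves the residual $T\mathbf z$. Least squares does at least as well, so $RSS_{\mathcal I}\le\|T\mathbf z\|^2$. Therefore

$$\frac{\hat\rho^2}{\rho^2}\le\frac{\ell(\mathbf z)}{\ell(\mathbf x)}\le\frac{1+\delta}{1-\delta}\le\frac1{1-2\delta}.$$

Now compare (2) with (3). □

## 3 ACCURACY OF THE SUBSAMPLE

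As a map on $H$, $T$ does not increase lengths. Thus $T'T$ has eigenvalues $a_1,\dots,a_{n-1}\in[0,1]$. Their sum $d$ is $m-1$ in the centered case and $m-m/n$ in the uncentered case, so $d\ge m-1$.

**Proposition 2.** *Fix $\mathcal I$, and let $c=d/(n-1)$ and $0<\delta\le1$. If $\mathbf v$ has a uniformly distributed direction in $H$, then each of the events*

$$\ell(\mathbf v)>(1+\delta)c,\qquad \ell(\mathbf v)<(1-\delta)c$$

*has probability at most $e^{-d\delta^2/8}$.*

*Proof.* Since $\ell$ depends only on direction, we may take $\mathbf v$ to be a standard normal vector $\mathbf g$ in $H$. We have $-u-\log(1-u)\le u^2$ for $|u|\le1/2$. Hence, for $|s|\le1/4$,

$$E\,e^{s(\|T\mathbf g\|^2-d)}=\prod_j e^{-sa_j}(1-2sa_j)^{-1/2}\le\prod_j e^{2s^2a_j^2}\le e^{2s^2d}. \tag{5}$$

The squared length of $\mathbf g$ has mean $n-1$ and is independent of its direction. Thus $W=(n-1)\ell(\mathbf g)$ is the conditional mean of $\|T\mathbf g\|^2$ given that direction. By Jensen's inequality, $Ee^{s(W-d)}\le e^{2s^2d}$ as well. Markov's inequality with $s=\pm\delta/4$ gives the two bounds. □

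## 4 STABILITY

Let $\mathfrak M$ be a nonrandom family of $N$ models that contains every model the search can reach. Define the set of important variables by

$$\mathcal S_{\lambda,\eta}=\{\mathbf x:\ t^2_{\mathcal M}(\mathbf x)>(1+\eta)\lambda\ \text{ for all }\mathcal M\in\mathfrak M\text{ with }\mathbf x\notin\mathcal M\}.$$

Taking all subsets, with $N=2^p$, gives the definition of LFU. If the search is limited to $q$ variables, we may take $N\le(p+1)^q$, and this only enlarges $\mathcal S_{\lambda,\eta}$. The set $\mathcal S_{\lambda,\eta}$ is random, but it is determined by the Gram matrix $\mathbf G$ of the centered vectors $\mathbf y,\mathbf x_1,\dots,\mathbf x_p$.

The theorem concerns three algorithms.

- *Stepwise regression* with penalty $\lambda$ stops only when no excluded variable has $t^2>\lambda$.
- *Streamwise regression* tests $\mathbf x_1,\dots,\mathbf x_p$ in turn. It adds $\mathbf x_i$ permanently if the two-sided normal $p$-value of its $t$-ratio is below the level $\alpha_i$ set by an investing rule.
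- *VIF regression* does the same with $\hat t$. Its subsample is chosen independently of the data, either once for the whole search or afresh for each candidate.

Denote their final models by $\hat{\mathcal C}_{\rm step}$, $\hat{\mathcal C}_{\rm stream}$ and $\hat{\mathcal C}_{\rm VIF}$. An investing rule is *$\eta$-patient* if it always sets $\alpha_i\ge i^{-(1+\eta)}$.

**Theorem 1.** *Let $\eta>0$ and $\eta'=\eta(1-\eta)/2$.*

1. *$\mathcal S_{\lambda,0}\subset\hat{\mathcal C}_{\rm step}$.*
2. *Under an $\eta$-patient rule, $\mathcal S_{2\log p,\eta}\subset\hat{\mathcal C}_{\rm stream}$.*
3. *Let the rows of $\mathbf X$ in (1) be i.i.d. multivariate Gaussian, with any mean and covariance. Under an $\eta'$-patient rule, on the event $\mathbf x_i\in\mathcal S_{2\log p,\eta}$,*

$$P(\mathbf x_i\notin\hat{\mathcal C}_{\rm VIF}\mid\mathbf G)\le(N+1)\,e^{-\eta^2(m-1)/128}. \tag{6}$$

*In particular, once $m-1\ge256\,\eta^{-2}\log(N+1)$, on the same event,*

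$$P(\mathbf x_i\in\hat{\mathcal C}_{\rm VIF}\mid\mathbf G)\ge1-e^{-\eta^2(m-1)/256}>1-\frac{256}{\eta^2(m-1)}. \tag{7}$$

This is Theorem 1 of LFU, with their condition $p>7$ removed from part 2. In part 3, the required size of $m$ and the $O(1/m)$ term are now explicit. Averaging over $\mathbf G$ gives the same bounds conditional only on $\mathbf x_i$ being important.

*Proof.* *Part 1.* An important variable outside the final model would have $t^2>\lambda$ against that model, so the search would not have stopped.

*Part 2.* Let $Z$ be standard normal with density $\phi$. For $a\ge0$,

$$P(|Z|>a)=2\int_0^\infty\phi(a+s)\,ds\le2e^{-a^2/2}\int_0^\infty\phi(s)\,ds=e^{-a^2/2}. \tag{8}$$

An important $\mathbf x_i$ has $t^2>2(1+\eta)\log p$ when it is tested. Its $p$-value is therefore below $p^{-(1+\eta)}\le i^{-(1+\eta)}\le\alpha_i$.

*Part 3.* Let $\mathbf x=\mathbf x_i$ be important. If $\eta\ge2$, then $1+\eta'\le0$ and $\alpha_i\ge1$, so $\mathbf x$ is selected because $\hat t\ne0$. Suppose then that $\eta<2$, and set $\delta=\eta/4$. If (4) holds when $\mathbf x$ is tested, Proposition 1 gives

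$$\hat t^2>2(1-\eta/2)(1+\eta)\log p=2(1+\eta')\log p,$$

and $\mathbf x$ is selected by (8), as in part 2. It remains to bound the probability that (4) fails.

In an orthonormal basis of $H$, the centered data matrix $(\mathbf y,\mathbf X)$ has $n-1$ i.i.d. mean-zero Gaussian rows. Its law is therefore invariant under orthogonal maps of $H$. So we may generate it as $\mathbf O\mathbf D$, where $\mathbf D$ is a copy of the data and $\mathbf O$ is an independent, uniformly distributed orthogonal map of $H$.

Condition on $\mathbf D$ and on the subsample assigned to $\mathbf x$. This fixes $\mathbf G$. Since taking residuals commutes with $\mathbf O$, the vector $\mathbf x$ and each $\mathbf z_{\mathcal M}$ are images under $\mathbf O$ of fixed vectors. They are nonzero when $\mathbf x$ is important and $\mathbf x\notin\mathcal M\in\mathfrak M$, so each has a uniform direction.

Apply Proposition 2 to the lower tail of $\ell(\mathbf x)$ and to the upper tail of every such $\ell(\mathbf z_{\mathcal M})$. Except with probability $(N+1)e^{-(m-1)\delta^2/8}$, condition (4) holds for all these models at once, and hence for whichever model the search has reached. Averaging over $\mathbf D$ and the subsample, given $\mathbf G$, proves (6). The bound (7) follows from (6) and $e^{-u}<1/u$ for $u>0$. □

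## 5 DEPENDENCE ON THE NUMBER OF PREDICTORS

The factor $N$ in (6) is there because the current model may depend on the rows used to test $\mathbf x$. The calculation of LFU instead fixes the data and the current model, and then treats the subsample as a new Gaussian sample. In that setting the factor disappears and no lower bound on $m$ is needed. It also disappears for rows freshly drawn from the data, at the price of a fourth moment.

**Proposition 3.** *Let $0<\eta<2$ and use an $\eta'$-patient rule. Fix the centered data, a variable $\mathbf x\in\mathcal S_{2\log p,\eta}$, and the model $\mathcal M$ against which it is tested.*

1. *If the subsample is modeled as $m$ independent $N(\mathbf 0,\mathbf X'\mathbf X/n)$ rows, then $\mathbf x$ is missed with probability at most $2e^{-\eta^2(m-1)/128}$.*
2. *If $\mathcal I$ is a fresh simple random sample of $m$ rows, then $\mathbf x$ is missed with probability at most*
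$$\frac{64\{\kappa(\mathbf x)+\kappa(\mathbf z)\}}{\eta^2m},\qquad\text{where }\ \kappa(\mathbf v)=\frac{n\sum_jv_j^4}{\|\mathbf v\|^4}.$$

*Proof.* As before, it suffices to bound the probability that (4) fails with $\delta=\eta/4$.

*Part 1.* Here $T\mathbf x$ and $T\mathbf z$ are formed from the new rows by the same linear combinations that give $\mathbf x$ and $\mathbf z$, and Proposition 1 is unchanged. Both $n\ell(\mathbf x)$ and $n\ell(\mathbf z)$ are $\chi^2_d$, with $d=m-1$ or $m$. Take $c=d/n$. The calculation (5), with $d$ weights equal to one, bounds each of the two tails by $e^{-d\delta^2/8}$.

*Part 2.* Take $c=m/n$ and put

$$A(\mathbf v)=\frac{\sum_{j\in\mathcal I}v_j^2}{c\|\mathbf v\|^2},\qquad B=\frac{(\sum_{j\in\mathcal I}x_j)^2}{cm\|\mathbf x\|^2}.$$

Then $\ell(\mathbf z)/c\le A(\mathbf z)$ and $\ell(\mathbf x)/c\ge A(\mathbf x)-B$. We have $EA(\mathbf v)=1$. A sum sampled without replacement has no larger variance than one sampled with replacement, so $\operatorname{Var}A(\mathbf v)\le\kappa(\mathbf v)/m$ and $EB\le1/m$.

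If (4) fails, then $A(\mathbf z)>1+\delta$, or $A(\mathbf x)<1-\delta/2$, or $B>\delta/2$. By the Chebyshev and Markov inequalities, this has probability at most

$$\frac{\kappa(\mathbf z)+4\kappa(\mathbf x)+2\delta}{\delta^2m}.$$

The claim follows since $2\delta<1\le\kappa(\mathbf z)$. □

For a fixed nonsingular Gaussian design distribution, the strong law gives $\kappa(\mathbf x)+\kappa(\mathbf z_{\mathcal M})\to6$ as $n\to\infty$, simultaneously over the finitely many models. The limiting constant in part 2 thus depends on $\eta$ alone.

## 6 DISCUSSION

Stability requires only an upper bound on $\hat\rho$, and least squares supplies one without any knowledge of the distribution of $\hat\rho$. This is why no expansion is needed. It also removes the condition $m>16(1-\rho^2)/(\rho^2\eta^2)+2$ used in the original proof, which becomes severe under strong collinearity.

For a search limited to $q$ variables, Theorem 1 shows that $m$ of order $\eta^{-2}q\log p$ suffices, even when a single subsample is reused. Some limit on model size is implicit whenever $p\ge n$. Indeed, (2) gives $t^2\le n-|\mathcal M|-1$, so no variable is $2\log p$-important against a model of size $n-2$. We have not shown that the dependence on $N$ is necessary for a reused subsample. Our constants are also conservative, and they do not explain the good performance that LFU observed with $m=200$.
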